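\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\MS}{\mathcal{M}_{\mathcal{S}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hm}{\hat{\mu}_n}
\newcommand{\bc}{\mathbf{c}}

\title{Stochastic neural networks with correlated Gaussian weights.\\
A short proof of the limit law in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

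\begin{abstract}
We consider the discrete-time neural network of Faugeras and MacLaurin: the time horizon is finite, the noise is Gaussian and non-degenerate, the firing rate is bounded and Lipschitz, and the synaptic weights form a stationary Gaussian field with summable covariance. These authors showed that the rate function $H$ of the network has a unique minimum $\mu_e$, that $\mu_e$ is computed by a Gaussian recursion, and that the empirical measure converges to it, both averaged and quenched. We give a short proof of these results that uses no large deviation principle. It rests on one concentration estimate, a comparison of two Gaussian densities, and induction on the time horizon.

\medskip\noindent{\bf Résumé.}
{\bf Réseaux de neurones stochastiques à poids gaussiens corrélés. Une preuve courte de la loi limite en temps discret.}
Pour le modèle de Faugeras et MacLaurin (horizon fini, bruit gaussien non dégénéré, taux de décharge borné et lipschitzien, poids gaussiens stationnaires de covariance sommable), nous redémontrons sans principe de grandes déviations l'unicité du minimum de la fonction de taux, sa description par récurrence et la convergence de la mesure empirique vers ce minimum.
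\end{abstract}

\section*{Version française abrégée}
La section \ref{sec:setting} précise les hypothèses et écrit $H$ comme une entropie relative par neurone. Dans la section \ref{sec:min}, une inégalité de concentration montre que tout zéro de $H$ vérifie $\mu=Q^\mu$, équation que le théorème \ref{thm:min} résout pas à pas. Dans la section \ref{sec:conv}, la même inégalité et une récurrence sur l'horizon donnent la convergence à vitesse exponentielle (théorème \ref{thm:exp}), puis les résultats en moyenne et presque sûrs (corollaire \ref{cor:conv}). Le théorème \ref{thm:upper}, qui ne sert pas aux précédents, déduit la majoration de grandes déviations du cas classique des variables indépendantes.

\section{Introduction}
In \cite{FM2} Faugeras and MacLaurin describe the limit of a network of neurons whose synaptic weights are correlated. Their result has two parts: the rate function $H$ has a unique minimum $\mu_e$, given by an explicit recursion, and the network converges to $\mu_e$. Their proof goes through the large deviation principle (LDP) stated in \cite{FM1} and proved in the long article \cite{FM}. The continuous-time analogue \cite{FMT} is also obtained from an LDP, there by exponentially good approximations. For independent weights see \cite{BAG,MS} and the survey \cite{Tou}.

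We prove both parts directly, under the hypotheses of \cite{FM2} (theorem \ref{thm:min} and corollary \ref{cor:conv}). The averaged density of the network up to time $T$ has the form of a Gaussian density whose parameters depend on the empirical measure \emph{up to time $T-1$ only}. If convergence is known up to time $T-1$, these parameters are nearly deterministic, and Gaussian concentration gives convergence up to time $T$. The same concentration estimate locates the zeros of $H$. We take only definitions from \cite{FM1,FM2,FM}. The quenched upper bound, which \cite{FM2} uses as a tool, is no longer needed; we prove it separately at the end. We neither use nor reprove the lower bound of the LDP.

Several ingredients are known. The density formula of lemma \ref{lem:density} and the recursive solution of $\mu=Q^\mu$ are due to Faugeras and MacLaurin. Freezing the empirical measure and controlling the error by Hölder's inequality is a step of the LDP proofs that goes back to Ben Arous and Guionnet \cite{BAG}. The passage from concentration to a lower bound on entropy is that of Bobkov and Götze \cite{BG}, applied to entropy densities by Chazottes and Redig \cite{CR}. Propagating concentration from one time step to the next is familiar from message passing algorithms \cite{RV}. Our contribution is to combine these ideas so that they replace the LDP.

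\section{Mathematical setting}\label{sec:setting}
Let $V_n=\{-n,\dots,n\}$, $N=2n+1$ and $\T=\R^{T+1}$. Indices in the finite network are read modulo $N$, with representatives in $V_n$. Let $\MS$ be the set of probability measures on $\T^\Z$ invariant under the shift $\mS$, with the weak topology. We write $\mu^{V_n}$ for the marginal of $\mu$ on $\T^{V_n}$ and $\mu[h]$ for $\int h\,d\mu$. If $p_nu$ is the periodic extension of $u\in\T^{V_n}$, the empirical measure is
\[
\hm=\hm(u)=\frac1N\sum_{j\in V_n}\delta_{\mS^jp_nu}\in\MS .
\]
A \emph{test function} is a bounded Lipschitz function of $(u^j)_{j\in V_m}$ for some $m$. We denote by $|\cdot|$ the Euclidean norm, by $\|\cdot\|$ the operator norm, and by $\mN(m,\Sigma)$ both a Gaussian law and its density.

The membrane potentials obey
\begin{equation}\label{eq:U}
U^j_t=\gamma U^j_{t-1}+\sum_{i\in V_n}J^n_{ji}f(U^i_{t-1})+\theta^j+B^j_{t-1},
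\qquad j\in V_n,\quad 1\le t\le T,
\end{equation}
where $0\le\gamma<1$ and $f:\R\to[0,1]$ is Lipschitz. The $U^j_0$ are i.i.d.\ with an arbitrary law $\mu_I$, the $\theta^j$ are i.i.d.\ $\mN(\bar\theta,\theta^2)$, and the $B^j_t$ are i.i.d.\ $\mN(0,\sigma^2)$ with $\sigma>0$. The matrix $J^n$ is Gaussian, with
\[
\E J^n_{ij}=\bar J/N,\qquad \operatorname{cov}(J^n_{ij},J^n_{i+k,j+l})=\Lambda(k,l)/N\quad(k,l\in V_n),
\]
where $\Lambda$ is positive definite on $\Z^2$ and $\Lambda^{sum}=\sum|\Lambda(k,l)|<\infty$. The families $U_0$, $(\theta^j)$, $B$ and $J=(J^n)_n$ are independent; the matrices of different sizes may be coupled in any way. Let $Q^{V_n}(J^n)$ be the law of the solution $U^{(n)}$ given $J^n$, let $Q^{V_n}$ be its average over $J^n$, and let $\Pi^n=Q^{V_n}\circ\hm^{-1}$.

We describe all measures in the coordinates $\Psi(u)=(u_0,x)$, where
\begin{equation}\label{eq:Psi}
x_t=u_t-\gamma u_{t-1}-\bar\theta,\qquad
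u_t=\gamma^tu_0+\sum_{s=1}^t\gamma^{t-s}(x_s+\bar\theta),\qquad 1\le t\le T .
\end{equation}
For $\mu\in\MS$, $1\le s,t\le T$ and $k,l\in\Z$ put
\begin{equation}\label{eq:param}
c^\mu_t=\bar J\mu[f(u^0_{t-1})],\quad
M^{\mu,l}_{st}=\mu[f(u^0_{s-1})f(u^l_{t-1})],\quad
K^{\mu,k}_{st}=\theta^2\delta_k+\sum_{l\in\Z}\Lambda(k,l)M^{\mu,l}_{st}.
\end{equation}
The sequence $K^\mu$ is a covariance. Indeed, take a centred Gaussian field $W$ with covariance $\Lambda$, independent of $u\sim\mu$. The series in \eqref{eq:param} is the limit, as $m\to\infty$, of the covariance at lag $k$ of the process $(j,t)\mapsto|V_m|^{-1/2}\sum_{i\in V_m}W_{ji}f(u^i_{t-1})$.

\begin{definition}
Under $Q^\mu\in\MS$, $u_0$ has law $\mu_I^\Z$ and $x$ is an independent Gaussian process with $\E x^j=c^\mu$ and $\operatorname{cov}(x^j,x^{j+k})=\sigma^2\delta_k\Id+K^{\mu,k}$. Its periodic version on $\T^{V_n}$ is
\[
Q^\mu_n=\mu_I^{\otimes V_n}\otimes\mN(\bc^\mu,\Sigma^\mu_n),\qquad \bc^\mu=(c^\mu,\dots,c^\mu)\in\R^{NT}.
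\]
Here, for $j,k\in V_n$, the block $(j,j+k)$ of $\Sigma_n^\mu$ is $\sigma^2\delta_k\Id+K^{\mu,k}$, with the series in \eqref{eq:param} restricted to $l\in V_n$.
\end{definition}

Let $\tau_r=\sum_{(k,l)\notin V_r^2}|\Lambda(k,l)|$, which tends to $0$, and let $\tilde K^\mu(\omega)=\sum_kK^{\mu,k}e^{ik\omega}\ge0$. Note that $\|M^{\mu,l}\|\le T$. The discrete Fourier transform makes $\Sigma^\mu_n$ block diagonal, and its block at frequency $\omega\in2\pi V_n/N$ is within $T\tau_n$ of $\sigma^2\Id+\tilde K^\mu(\omega)$. We always take $n$ so large that $T\tau_n\le\sigma^2/2$. Then for all $\mu$
\begin{equation}\label{eq:ab}
a\,\Id\le\Sigma^\mu_n\le b\,\Id,\qquad a=\sigma^2/2,\quad b=\sigma^2+T(\theta^2+\Lambda^{sum}).
\end{equation}

Let $I^{(2)}$ denote relative entropy. We use three textbook inequalities \cite[chapters 4--6]{BLM}.
\begin{itemize}
\item[(E)] $I^{(2)}(\rho,\pi)\ge\rho[F]-\log\pi[e^F]$ for bounded measurable $F$.
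\item[(G)] If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\E e^{\lambda(F-\E F)}\le e^{\lambda^2\ell^2/2}$ for all $\lambda\in\R$.
\item[(B)] If $F$ is a function of $N$ independent variables, and changing any one of them changes $F$ by at most $\Delta$, then $\E e^{\lambda(F-\E F)}\le e^{\lambda^2N\Delta^2/8}$ for all $\lambda\in\R$.
\end{itemize}

It remains to recall the rate function \cite[sections 2--3]{FM1}. Let $P=\mu_I\otimes\mN(0,\sigma^2\Id)$ and $I^{(3)}(\mu,P^\Z)=\lim N^{-1}I^{(2)}(\mu^{V_n},P^{\otimes V_n})$. If this is infinite, then $H(\mu)=\infty$. Otherwise $H(\mu)=I^{(3)}(\mu,P^\Z)-\lim\Gamma_{[n]}(\mu)$, where, with $A=\Id-\sigma^2(\Sigma_n^\mu)^{-1}$,
\[
\Gamma_{[n]}(\mu)=-\frac{\log\det(\sigma^{-2}\Sigma^\mu_n)}{2N}
+\frac{1}{2\sigma^2N}\,\mu^{V_n}\Big[\langle x-\bc^\mu,A(x-\bc^\mu)\rangle+2\langle\bc^\mu,x\rangle-|\bc^\mu|^2\Big].
\]
In this second case $\mu[|x^0|^2]<\infty$, by (E) applied to truncations of $|x^0|^2/(4\sigma^2)$. Dividing the two Gaussian densities shows that $N\Gamma_{[n]}(\mu)=\mu^{V_n}[\log(dQ^\mu_n/dP^{\otimes V_n})]$. Hence
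\begin{equation}\label{eq:H}
H(\mu)=\lim_{n\to\infty}\frac1N I^{(2)}(\mu^{V_n},Q^\mu_n)\qquad\text{when }I^{(3)}(\mu,P^\Z)<\infty .
\end{equation}
This limit may be read as a lower limit throughout. Its existence is checked, in passing, in the proof of theorem \ref{thm:upper}.

\section{The minimum of the rate function and its characterization}\label{sec:min}
The following estimate serves for both parts of the result.

\begin{lemma}\label{lem:conc}
For each test function $h$ there is $C_h>0$ such that, for all $\mu\in\MS$ and $\lambda\in\R$,
\[
\limsup_{n\to\infty}\frac1N\log Q^\mu_n\big[e^{\lambda N\hm[h]}\big]\le\lambda Q^\mu[h]+C_h\lambda^2 .
\]
\end{lemma}
\begin{proof}
Under $Q_n^\mu$ the vector
\begin{equation}\label{eq:y}
y=(\Sigma^\mu_n)^{-1/2}(x-\bc^\mu)
\end{equation}
is standard Gaussian and independent of $u_0$. Let $h$ be $\ell$-Lipschitz on $\T^{V_m}$, and $n\ge m$. Each neuron enters $|V_m|$ terms of the sum $F=N\hm[h]=\sum_jh(\mS^jp_nu)$. By the Cauchy--Schwarz inequality $F$ is $\ell\sqrt{N|V_m|}$-Lipschitz in $u$. For fixed $u_0$, $u$ is $\sqrt b/(1-\gamma)$-Lipschitz in $y$, by \eqref{eq:Psi} and \eqref{eq:ab}. For fixed $y$, changing $u^j_0$ affects only $u^j$, so it changes $F$ by at most $2|V_m|\sup|h|$. Applying (G) to $F$ given $u_0$, and then (B) to $\E(F\mid u_0)$, we get $\log\E e^{\lambda F}\le\lambda\E F+C_h\lambda^2N$.

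By cyclic invariance $\E F/N=Q^\mu_n[h]$. This tends to $Q^\mu[h]$, because the covariance matrix of $(x^j)_{j\in V_m}$ under $Q_n^\mu$ tends to that under $Q^\mu$.
\end{proof}

\begin{proposition}\label{prop:zero}
For $\mu\in\MS$ we have $H(\mu)\ge0$, with equality if and only if $\mu=Q^\mu$.
\end{proposition}
\begin{proof}
Suppose that $H(\mu)<\infty$ and let $h$ be a test function on $\T^{V_m}$. All but $2m$ of the terms of $N\hm[h]$ have expectation $\mu[h]$ under $\mu^{V_n}$. So \eqref{eq:H}, (E) with $F=\lambda N\hm[h]$, and lemma \ref{lem:conc} give
\[
H(\mu)\ge\sup_{\lambda\in\R}\big\{\lambda(\mu[h]-Q^\mu[h])-C_h\lambda^2\big\}=\frac{(\mu[h]-Q^\mu[h])^2}{4C_h}.
\]
Thus $H\ge0$, and $H(\mu)=0$ forces $\mu=Q^\mu$.

Conversely, let $\mu=Q^\mu$. Then $\mu^{V_n}=\mu_I^{\otimes V_n}\otimes\mN(\bc^\mu,\Sigma')$, where $\Sigma'$ is block Toeplitz and $\sigma^2\Id\le\Sigma'\le b\,\Id$. Its entropy relative to $P^{\otimes V_n}$ is therefore $O(N)$, and \eqref{eq:H} applies. Write $\Sigma=\Sigma^\mu_n$. The eigenvalues $\lambda_i$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ are at least $a/b$, and $\log\lambda\ge1-1/\lambda$, so
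\[
I^{(2)}(\mu^{V_n},Q^\mu_n)=\frac12\sum_i(\lambda_i-1-\log\lambda_i)
\le\frac12\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le\frac{b}{2a^3}\|\Sigma'-\Sigma\|_{HS}^2 ,
\]
where $HS$ denotes the Hilbert--Schmidt norm. In block row $j$, the terms $\Lambda(k,l)M^{\mu,l}$ with $|k|,|l|\le n-|j|$ occupy the same place in $\Sigma$ and $\Sigma'$, and cancel. Hence $\|\Sigma'-\Sigma\|_{HS}^2\le\sum_{j\in V_n}(2T\tau_{n-|j|})^2=o(N)$, and $H(\mu)=0$.
\end{proof}

We can now prove the first part of the result \cite[proposition 3.1 and theorem 3.2]{FM2}.

\begin{theorem}\label{thm:min}
The function $H$ has exactly one minimum $\mu_e$ in $\MS$. It satisfies $H(\mu_e)=0$ and is the only solution of $\mu=Q^\mu$. In particular, under $\mu_e$, $u_0$ has law $\mu_I^\Z$ and $x$ is an independent stationary Gaussian process.

The parameters $c=c^{\mu_e}$ and $K=K^{\mu_e}$ are obtained for $t=1,\dots,T$ in turn. Let $c_*$ and $K_*^l$ be the restrictions of $c$ and $K^l$ to the times $1,\dots,t-1$ (empty if $t=1$), and set
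\[
\pi^0=\mu_I\otimes\mN(c_*,\sigma^2\Id+K^0_*),\qquad
\pi^l=\mu_I^{\otimes2}\otimes\mN\left((c_*,c_*),\ \sigma^2\Id+
\begin{bmatrix}K^0_*&K^l_*\\ (K^l_*)^{\top}&K^0_*\end{bmatrix}\right)\quad(l\ne0).
\]
Then, for $1\le r,s\le t$ and with $u$ given by \eqref{eq:Psi},
\[
c_s=\bar J\pi^0[f(u^0_{s-1})],\qquad
K^k_{rs}=\theta^2\delta_k+\sum_{l\in\Z}\Lambda(k,l)\,\pi^l[f(u^0_{r-1})f(u^l_{s-1})].
\]
\end{theorem}
\begin{proof}
Let $\mathcal Q$ be the map $\mu\mapsto Q^\mu$. All the measures $Q^\mu$ agree at time $0$. By \eqref{eq:param}, if $\mu$ and $\nu$ agree up to time $t-1$, then $Q^\mu$ and $Q^\nu$ agree up to time $t$. So the iterate $\mathcal Q^{T+1}$ is constant, and its value $\mu_e$ is the only fixed point of $\mathcal Q$. Proposition \ref{prop:zero} gives the assertions about $H$. Finally, $\pi^l$ is the law under $\mu_e=Q^{\mu_e}$ of the neurons in $\{0,l\}$ up to time $t-1$, so the recursion is just \eqref{eq:param}.
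\end{proof}

\section{Averaged and quenched convergence results}\label{sec:conv}
We first compute the averaged law.

\begin{lemma}\label{lem:density}
The density of $Q^{V_n}$ with respect to $\mu_I^{\otimes V_n}(du_0)\,dx$ is $\mN\big(\bc^{\hm(u)},\Sigma_n^{\hm(u)}\big)(x)$.
\end{lemma}
\begin{proof}
Put $G^j_t(u)=\sum_iJ^n_{ji}f(u^i_{t-1})+\theta^j-\bar\theta$. Given $J^n$ and $(\theta^j)$, multiplying the transition densities of \eqref{eq:U} gives the density $\mN(0,\sigma^2\Id)(x-G(u))$. For a \emph{fixed} point $u$, the vector $G(u)$ is Gaussian with mean $\bc^{\hm(u)}$, and for $k\in V_n$
\[
\operatorname{cov}(G^j_s,G^{j+k}_t)=\theta^2\delta_k+\sum_{l\in V_n}\Lambda(k,l)\frac1N\sum_{i\in V_n}f(u^i_{s-1})f(u^{i+l}_{t-1}).
\]
Its covariance is thus $\Sigma_n^{\hm(u)}-\sigma^2\Id$. Averaging the density over $G(u)$ convolves two Gaussian laws, which gives the formula.
\end{proof}

The distance between two sets of Gaussian parameters is controlled by
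\[
D(\nu,\mu)=|c^\nu-c^\mu|+\sum_{k,l\in\Z}|\Lambda(k,l)|\,\|M^{\nu,l}-M^{\mu,l}\| .
\]
This function is continuous, and involves only the times $0,\dots,T-1$.

\begin{lemma}\label{lem:compare}
Let $\mu\in\MS$, $0<\varepsilon\le1/8$ and $\delta=\varepsilon\min(a,\sqrt a)$. With $y$ as in \eqref{eq:y},
\[
\frac{dQ^{V_n}}{dQ^\mu_n}\le e^{\varepsilon(NT+|y|^2)}\qquad\text{on the set }\{D(\hm,\mu)\le\delta\}.
\]
\end{lemma}
\begin{proof}
Write $\Sigma=\Sigma^\mu_n$, $\hat\Sigma=\Sigma_n^{\hm}$ and $w=\Sigma^{-1/2}(\bc^{\hm}-\bc^\mu)$. On the given set $\|\hat\Sigma-\Sigma\|\le\delta$. By \eqref{eq:ab}, each of $\Sigma,\hat\Sigma$ is at most $1+\varepsilon$ times the other, and $|w|^2\le\varepsilon^2N$. Therefore $\det\Sigma/\det\hat\Sigma\le e^{\varepsilon NT}$. Using $2|y||w|\le\varepsilon|y|^2+|w|^2/\varepsilon$, we also get
\[
\langle x-\bc^{\hm},\hat\Sigma^{-1}(x-\bc^{\hm})\rangle\ge(1-\varepsilon)|y-w|^2\ge(1-2\varepsilon)|y|^2-\varepsilon NT .
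\]
Insert these two bounds in the ratio $\mN(\bc^{\hm},\hat\Sigma)(x)/\mN(\bc^\mu,\Sigma)(x)$.
\end{proof}

\begin{theorem}\label{thm:exp}
For every test function $h$ and every $\eta>0$,
\[
\limsup_{n\to\infty}\frac1N\log Q^{V_n}\big(|\hm[h]-\mu_e[h]|\ge\eta\big)<0 .
\]
\end{theorem}
\begin{proof}
Call this event $E_n$. Since $Q^{\mu_e}=\mu_e$, lemma \ref{lem:conc} with $\lambda=\pm\eta/(2C_h)$ and Markov's inequality give, for large $n$,
\begin{equation}\label{eq:frozen}
Q^{\mu_e}_n(E_n)\le e^{-\alpha N},\qquad\alpha=\eta^2/(8C_h).
\end{equation}

We argue by induction on $T$. For $T=0$ there is no variable $x$, we have $Q^{V_n}=Q^{\mu_e}_n=\mu_I^{\otimes V_n}$, and \eqref{eq:frozen} is the claim. Let $T\ge1$. Choose $0<\varepsilon\le1/8$ with $3\varepsilon T<\alpha/2$, and take $\delta$ from lemma \ref{lem:compare} with $\mu=\mu_e$. As $Q_n^{\mu_e}[e^{2\varepsilon|y|^2}]=(1-4\varepsilon)^{-NT/2}\le e^{4\varepsilon NT}$, the Cauchy--Schwarz inequality yields
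\[
Q^{V_n}(E_n)\le e^{3\varepsilon NT}\,Q^{\mu_e}_n(E_n)^{1/2}+Q^{V_n}\big(D(\hm,\mu_e)>\delta\big).
\]
The first term is exponentially small by \eqref{eq:frozen}.

For the second, fix $r$ with $T\tau_r\le\delta/2$. The terms of $D$ with $(k,l)\notin V_r^2$ add up to at most $\delta/2$. So there is $\eta'>0$, independent of $n$, such that $D(\hm,\mu_e)>\delta$ implies $|\hm[g]-\mu_e[g]|\ge\eta'$ for one of the finitely many functions
\[
g=f(u^0_s)\quad\text{or}\quad g=f(u^0_s)f(u^l_t),\qquad 0\le s,t\le T-1,\quad|l|\le r .
\]
These are test functions for the horizon $T-1$. The restrictions of $Q^{V_n}$ and $\mu_e$ to the times $0,\dots,T-1$ are the averaged law and the fixed point for that horizon. By the induction hypothesis the second term is exponentially small too.
\end{proof}

The second part of the result \cite[theorem 4.1, corollary 4.3 and theorem 4.4]{FM2} follows at once. Let $\check Q^{V_n}(J^n)=N^{-1}\sum_{j\in V_n}Q^{V_n}(J^n)\circ\mS^{-j}$, the shift acting cyclically.

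\begin{corollary}\label{cor:conv}
\begin{enumerate}
\item[(i)] Almost surely $\hm(U^{(n)})\to\mu_e$. That is, for all $m$ and all $h\in C_b(\T^{V_m})$,
\[
\frac1N\sum_{j\in V_n}h(\mS^jp_nU^{(n)})\longrightarrow\mu_e[h].
\]
\item[(ii)] $\Pi^n\to\delta_{\mu_e}$ weakly, and for almost every $J$, $Q^{V_n}(J^n)\circ\hm^{-1}\to\delta_{\mu_e}$ weakly.
\item[(iii)] For each $m$, the marginal of $Q^{V_n}$ on $\T^{V_m}$ converges weakly to $\mu_e^{V_m}$. So does that of $\check Q^{V_n}(J^n)$, for almost every $J$.
\end{enumerate}
\end{corollary}
\begin{proof}
A countable family of test functions determines weak convergence on $\T^\Z$, so (i) follows from theorem \ref{thm:exp} and the Borel--Cantelli lemma. By Fubini's theorem, for almost every $J$ the convergence in (i) has conditional probability one given $J$. Dominated convergence applied to $\Phi(\hm(U^{(n)}))$, for $\Phi\in C_b(\MS)$, then gives both statements of (ii). For (iii) take $\Phi(\mu)=\mu[h]$ in (ii), and note that $Q^{V_n}$ is invariant under cyclic shifts by lemma \ref{lem:density}.
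\end{proof}

This completes the proof of the main result. As a complement we recover the quenched bound \cite[theorem 4.2]{FM2}. Here, and only here, we use the Donsker--Varadhan theorem for independent variables \cite[chapter 6]{RAS}: for any probability measure $R$ on $\T$, the function $I^{(3)}(\cdot,R^\Z)$ has compact level sets in $\MS$, and for closed $F\subset\MS$
\begin{equation}\label{eq:DV}
\limsup_{n\to\infty}\frac1N\log R^{\otimes V_n}(\hm\in F)\le-\inf_F I^{(3)}(\cdot,R^\Z).
\end{equation}
We choose a reference law $R$ with a large variance, in place of $P$. The quadratic part of the log-density then becomes negative, hence upper semicontinuous.

\begin{theorem}\label{thm:upper}
For each closed $F\subset\MS$ we have $\limsup N^{-1}\log\Pi^n(F)\le-\inf_FH$ and, for almost every $J$,
\[
\limsup_{n\to\infty}\frac1N\log Q^{V_n}(J^n)(\hm\in F)\le-\inf_FH .
\]
\end{theorem}
\begin{proof}
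For $c\in\R^T$ let $R_c=\mu_I\otimes\mN(c,2b\,\Id)$ and $I_c=I^{(3)}(\cdot,R_c^\Z)$. If $I_0(\mu)<\infty$, then $\mu[|x^0|^2]<\infty$ by (E). Then every $I_c(\mu)$ and $I^{(3)}(\mu,P^\Z)$ are finite, because $\log(dR_c/dR_0)$ and $\log(dP/dR_0)$ are polynomials of degree at most two.

\emph{Local bound.} Fix such a $\mu$, and put $c=c^\mu$ and $z^j=x^j-c$. Then
\[
\frac{dQ^\mu_n}{dR_c^{\otimes V_n}}=e^{N\kappa_n-\langle z,L_nz\rangle},\qquad
\kappa_n=\frac{\log\det\big(2b(\Sigma_n^\mu)^{-1}\big)}{2N},\qquad
L_n=\frac12(\Sigma_n^\mu)^{-1}-\frac{\Id}{4b}\ge\frac14(\Sigma_n^\mu)^{-1}.
\]
In Fourier variables $\kappa_n$ is, up to $o(1)$, a Riemann sum of a continuous function, so it has a limit $\kappa$. The Fourier blocks of $L_n$ are uniformly within $o(1)$ of the continuous positive definite function $\tilde L=\frac12(\sigma^2\Id+\tilde K^\mu)^{-1}-\frac1{4b}\Id$.

Let $0<\varepsilon\le1/8$. Approximate $(\tilde L/(1+\varepsilon/2))^{1/2}$ uniformly by a Fejér mean $\sum_{|k|\le r}\rho_ke^{ik\omega}$. The matrices $\rho_k$ are real, since $\tilde L(-\omega)$ is the complex conjugate of $\tilde L(\omega)$. Set $\phi(u)=|\sum_{|k|\le r}\rho_kz^k|^2$. If the approximation is close enough, Parseval's identity gives, for large $n$,
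\begin{equation}\label{eq:sandwich}
N\hm[\phi]\le\langle z,L_nz\rangle\le(1+\varepsilon)N\hm[\phi].
\end{equation}
Integrating, we see that all limit points of $N^{-1}\mu^{V_n}[\langle z,L_nz\rangle]$ lie between $\mu[\phi]$ and $(1+\varepsilon)\mu[\phi]<\infty$. As $\varepsilon$ is arbitrary, this sequence has a limit $\beta\le(1+\varepsilon)\mu[\phi]$. So the limit \eqref{eq:H} exists, and $H(\mu)=I_c(\mu)-\kappa+\beta$.

Both $I_c$ and $\nu\mapsto\nu[\phi]$ are lower semicontinuous. Hence $\mu$ has an open neighbourhood $O$ on whose closure $I_c(\nu)\ge I_c(\mu)-\varepsilon$, $\nu[\phi]\ge\mu[\phi]-\varepsilon$ and $D(\nu,\mu)\le\delta$, with $\delta$ as in lemma \ref{lem:compare}. That lemma, the bound $|y|^2\le4\langle z,L_nz\rangle$ and \eqref{eq:sandwich} show that
\[
\frac1N\log\frac{dQ^{V_n}}{dR_c^{\otimes V_n}}\le\varepsilon T+\kappa_n-(1-4\varepsilon)\hm[\phi]\qquad\text{on }\{\hm\in O\}.
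\]
By \eqref{eq:DV},
\[
\limsup_{n\to\infty}\frac1N\log\Pi^n(O)\le\varepsilon T+\kappa-(1-4\varepsilon)\Big(\frac{\beta}{1+\varepsilon}-\varepsilon\Big)-I_c(\mu)+\varepsilon .
\]
Given $\eta>0$, the right side is at most $-H(\mu)+\eta$ once $\varepsilon$ is small.

\emph{Covering.} Lemma \ref{lem:density}, \eqref{eq:ab} and the inequality $|x-\bc^{\hm}|^2\ge|x|^2/2-NT\bar J^2$ give $Q^{V_n}\le e^{CN}R_0^{\otimes V_n}$ for a constant $C$. For $\alpha>0$, cover the compact set $F\cap\{I_0\le\alpha\}$ by finitely many of the neighbourhoods just found. The uncovered part of $F$ is closed, and $I_0>\alpha$ on it. By \eqref{eq:DV},
\[
\limsup_{n\to\infty}\frac1N\log\Pi^n(F)\le\max\Big(-\inf_FH+\eta,\ C-\alpha\Big).
\]
Let $\eta\to0$ and $\alpha\to\infty$ to get the first assertion.

\emph{Quenched bound.} By Markov's inequality, the event $Q^{V_n}(J^n)(\hm\in F)>N^2\Pi^n(F)$ has probability at most $N^{-2}$. Almost surely it occurs for only finitely many $n$.
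\end{proof}

\end{document}
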